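\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Es}{\mathrm{E}^{*}}
\newcommand{\Ps}{\mathrm{P}^{*}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\vu}{\hat V_u}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Ratio Consistency for the Unbiased\\ Variance Estimator of Infinite-Order U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for subsampled ensembles require a ratio-consistent estimate of the variance of a U-statistic whose order $k$ grows with the sample size $n$. Xu, Zhu and Shao proved that, under certain covariance assumptions, the unbiased estimator has relative variance $O(1/n)$ when $k=O(n^{1/2-\epsilon})$. Their proof uses two nested covariance expansions, a truncation of each, and asymptotics for multivariate hypergeometric probabilities. We give an elementary proof of about one page. The estimator is a positive combination of differences in which a single observation is swapped, and two such differences are uncorrelated unless each involves an observation swapped by the other. A union bound then gives the rate, in the wider range $k=o(\sqrt n)$. As complements, we extend the argument to weaker assumptions and show that one of the original assumptions forces the kernel to be additive.
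\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ and let $h$ be a symmetric kernel of size $k\le n/2$ with mean $\theta$ and finite fourth moment. For a $k$-subset $S$ of $[n]=\{1,\dots,n\}$, write $h(S)$ for the kernel evaluated at $(X_i)_{i\in S}$. The U-statistic \citep{hoeffding} with this kernel is
\[
U_n=\binom nk^{-1}\sum_{|S|=k}h(S).
\]
Both $k$ and $h$ may change with $n$, and $U_n$ is said to have infinite order when $k$ is unbounded \citep{frees}.

Much of the interest in this regime comes from random forests. \citet{mentch} prove asymptotic normality for subsampled ensembles, and \citet{diciccio} and \citet{peng22} weaken the conditions. To turn these results into confidence intervals, one needs an estimator whose ratio to $\Var(U_n)$ tends to one. \citet{peng21} study this question for the infinitesimal jackknife, and \citet{juergens} for the ordinary and delete-$d$ jackknife.

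A second line of work concerns an exactly unbiased estimator $\vu$. It appears in different forms in \citet{folsom}, \citet{schucany} and \citet{wang}. \citet{fuchs} decompose it according to the overlap of two subsamples and use it for studentization at fixed $k$. For growing $k$, the main theorem of \citet{xzs} yields
\[
\Var(\vu)/(\E\vu)^2=O(1/n).
\]
Theirs is the only proof of this result that we know. They regard $\vu$ as a U-statistic of order $2k$, apply Hoeffding's variance formula to it, and expand each resulting covariance into a further double sum. Both expansions are then truncated, and a cancellation in the remaining terms is extracted by comparing multivariate hypergeometric probabilities.

This paper makes three contributions. First, and mainly, we give a short, self-contained proof of their theorem. The underlying cancellation, between covariances with the same overlap pattern, is due to \citet{xzs}. What we add is a coupling under which it occurs exactly, term by term, so that no truncation or expansion of coefficients is needed. Changing one observation at a time is a classical device \citep{efronstein}, and our representation of $\vu$ resembles the telescoping covariance formula of \citet{chatterjee}. Secondly, we show that the same coupling handles their relaxed assumption, and that consistency itself needs no cancellation. Thirdly, we show that their unrelaxed assumption holds only for additive kernels. The proof of the theorem uses neither of these complements.

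\section{Variance of U-statistics}

We write $\Ps$ and $\Es$ for probability and expectation over auxiliary random indices, with the data held fixed. The symbols $\E$, $\Var$, $\Cov$ and $\sd=\sqrt{\Var}$ refer to the data, with the indices held fixed.

Let $D$ be the size of the intersection of two independent uniform $k$-subsets of $[n]$. Each index lies in both with probability $(k/n)^2$, so
\[
\lambda:=\Es D=k^2/n .
\]
Put $\xi_d^2=\Cov[h(S_1),h(S_2)]$ for $|S_1\cap S_2|=d$, so that $\xi_0^2=0$. Let $Q_d$ be the average of $h(S_1)h(S_2)$ over all ordered pairs with $|S_1\cap S_2|=d$. Grouping pairs of subsamples by their overlap gives
\begin{equation}\label{eq:overlap}
\Var(U_n)=\Es\xi_D^2,\qquad U_n^2=\Es Q_D .
\end{equation}

\citet{xzs} define $\vu=\hat V^{(h)}-\hat V^{(s)}$. Here $\hat V^{(h)}$ is the average of $[h(S_1)-h(S_2)]^2/2$ over disjoint pairs, which equals $Q_k-Q_0$, and $\hat V^{(s)}$ is the average of $[h(S)-U_n]^2$, which equals $Q_k-U_n^2$. Hence
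\begin{equation}\label{eq:vu}
\vu=U_n^2-Q_0 ,
\end{equation}
the form used by \citet{wang}. Since $\E Q_0=\theta^2$, we have $\E\vu=\Var(U_n)$.

\section{Theoretical Results}

We first give the representation on which the proof rests, then the assumptions and the results. Appendix~\ref{app:main} contains the whole proof of the main theorem.

\subsection{Single-Swap Structure}

Let $I=(i_1,\dots,i_{2k})$ be a uniformly random sequence of distinct elements of $[n]$. Define the $k$-sets
\[
I^d=\{i_1,\dots,i_d\}\cup\{i_{k+d+1},\dots,i_{2k}\},\qquad 0\le d\le k .
\]
Then $|I^k\cap I^d|=d$, and $I^d$ arises from $I^{d-1}$ by swapping $i_{k+d}$ for $i_d$. For $1\le d\le k$, set
\[
W_d(I)=h(I^k)\bigl[h(I^d)-h(I^{d-1})\bigr],\qquad \Delta_d=\Es W_d(I).
\]

\begin{proposition}[Single-swap representation]\label{prop:swap}
For every $k\le n/2$,
\[
\vu=\sum_{d=1}^k\Ps(D\ge d)\,\Delta_d ,\qquad\text{and}\qquad \sum_{d=1}^k\Ps(D\ge d)=\lambda .
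\]
\end{proposition}

\subsection{Assumptions}

The variance of $\vu$ involves the fourth-order quantity
\[
\rho=\rho(S_1,S_2,S_3,S_4)=\Cov[h(S_1)h(S_2),\,h(S_3)h(S_4)].
\]
Split $S_1\cup S_2$ into the cells $T_0=S_1\cap S_2$, $T_1=S_1\setminus S_2$ and $T_2=S_2\setminus S_1$. Split $S_3\cup S_4$ into $T_0',T_1',T_2'$ in the same way. The \emph{pattern} of the four sets is the array $r=(r_{pq})_{0\le p,q\le2}$ with $r_{pq}=|T_p\cap T_q'|$. Its entries sum to
\[
|r|=|(S_1\cup S_2)\cap(S_3\cup S_4)| .
\]
The following assumptions are those of \citet{xzs}, numbered as in the arXiv version. Constants do not depend on $n$ or $k$.

\begin{assump}\label{a1}
$k=O(n^{1/2-\epsilon})$ for some $\epsilon\in(0,1/2)$.
\end{assump}

\begin{assump}\label{a2}
$\xi_1^2>0$, and $\xi_d^2=O(d^{a_1}\xi_1^2)$ uniformly in $d\le k$, for some $a_1\ge1$.
\end{assump}

\begin{assump}\label{a3}
Quadruples with the same pattern have the same value of $\rho$.
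\end{assump}

\begin{assump}\label{a4}
If two quadruples have patterns $r\ge r'$ entrywise, their covariances satisfy $\rho\ge\rho'$. Also, $\rho\le F_c$ when $|r|=c$, where $F_c=\Cov[h(S')^2,h(S'')^2]$ for $|S'\cap S''|=c$.
\end{assump}

\begin{assump}\label{a5}
$F_1=O(\xi_1^4)$, and $F_c=O(c^{a_2}F_1)$ uniformly in $c\le2k$, for some $a_2\ge1$.
\end{assump}

The formula for $F_c$ makes sense only when $c\le k$. For $c>k$ we let $F_c$ denote an upper bound on $\rho$, which is how \citet{xzs} use it. Appendix~\ref{app:largec} shows that nothing is lost, in terms of $\xi_1$, if no bound is assumed for these $c$.

By independence $\rho=0$ when $r=0$, so Assumption~\ref{a4} gives $0\le\rho\le F_{|r|}$. With Assumption~\ref{a5}, there are therefore constants $K$ and $a\ge1$ such that, for all quadruples,
\begin{equation}\label{eq:bound}
|\rho|\le K\,|r|^{a}F,\qquad\text{where } F=O(\xi_1^4);
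\end{equation}
indeed, one can take $F=F_1$ and $a=a_2$. This is all that we need from Assumptions~\ref{a4} and~\ref{a5}.

\subsection{Main Results}

\begin{theorem}[Variances of $U_n$ and $\vu$]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a5}, with $F=F_1$,
\begin{align}
\Var(U_n)&=(1+o(1))\,\frac{k^2\xi_1^2}{n},\label{eq:varU}\\
\Var(\vu)&=O\Bigl(\frac{k^4F}{n^3}\Bigr)=O\Bigl(\frac{k^4\xi_1^4}{n^3}\Bigr).\label{eq:varV}
\end{align}
More generally, both conclusions hold whenever $k=o(\sqrt n)$ and Assumptions~\ref{a2}, \ref{a3} and the bound \eqref{eq:bound} are satisfied.
\end{theorem}

\begin{corollary}[Ratio consistency]\label{cor:ratio}
Under the conditions of Theorem~\ref{thm:main}, $\Var(\vu)/(\E\vu)^2=O(1/n)$, and $\vu/\Var(U_n)\to1$ in probability.
\end{corollary}

\citet{xzs} write \eqref{eq:varV} as $O(k^2\check\sigma^2_{1,2k}/n)$. There $\check\sigma^2_{1,2k}\asymp k^2\xi_1^4/n^2$ is an upper bound on $\sigma^2_{1,2k}$, the analogue of $\xi_1^2$ for $\vu$ viewed as a U-statistic of order $2k$. That upper bound also follows from \eqref{eq:varV}, because Bessel's inequality gives $\Var(\vu)\ge n\Var[\E(\vu\mid X_1)]=4k^2\sigma^2_{1,2k}/n$.

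\subsection{Proof Roadmap}

Let $J=(j_1,\dots,j_{2k})$ be an independent copy of $I$, and let $C$ be the number of indices that occur in both $I$ and $J$. The proof of \eqref{eq:varV} is the chain
\begin{equation}\label{eq:chain}
\Var(\vu)\;\le\;\lambda^2\max_d\Var(\Delta_d)\;\le\;\lambda^2\,\frac{4KF}{k^2}\,\Es C^{a+2}\;=\;O\Bigl(\frac{\lambda^3F}{k^2}\Bigr).
\end{equation}
\begin{itemize}
\item The first step is the triangle inequality for $\sd$, applied to Proposition~\ref{prop:swap}.
\item The second step is Lemma~\ref{lem:swap}. The variables $W_d(I)$ and $W_d(J)$ are uncorrelated unless both swaps involve a common index of $I$ and $J$. Given $C$, this has probability at most $(C/k)^2$.
\item The third step is Lemma~\ref{lem:tail}, by which every fixed moment of $C$ is $O(\lambda)$.
\end{itemize}

\section{Discussion}

Assumption~\ref{a3} enters the proof once, to gain the factor $k^{-2}$ in \eqref{eq:chain}. Without it, the same argument still gives ratio consistency, with relative variance $O(k^2/n)$. Under the approximate version of it proposed by \citet{xzs}, the rate $O(1/n)$ is retained. Both facts are proved in Appendix~\ref{app:relax}.

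These extensions matter because Assumption~\ref{a3} is very restrictive. Appendix~\ref{app:additive} shows that it forces $h$ to be additive, in which case $\vu$ is a multiple of a sample variance. We have not used this fact in the proof of Theorem~\ref{thm:main}, since it is unavailable once the assumption is relaxed.

We do not address whether particular tree kernels satisfy \eqref{eq:bound}, nor the case of $k$ much larger than $\sqrt n$. Proposition~\ref{prop:swap} and Lemma~\ref{lem:swap} hold for all $k\le n/2$, but the overlaps $C$ and $D$ are then typically large.

\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:swap}}

By symmetry, $(I^k,I^d)$ is uniform over the ordered pairs of $k$-sets with overlap $d$. Hence $\Delta_d=Q_d-Q_{d-1}$. By \eqref{eq:overlap} and \eqref{eq:vu},
\[
\vu=\Es(Q_D-Q_0)=\Es\sum_{d=1}^{D}\Delta_d=\sum_{d=1}^k\Ps(D\ge d)\,\Delta_d .
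\]
The weights sum to $\Es D=\lambda$. \qed

\subsection{Two Lemmas}

\begin{lemma}[Variance of one swap]\label{lem:swap}
Under Assumption~\ref{a3} and \eqref{eq:bound}, for every $1\le d\le k$,
\[
\Var(\Delta_d)\le4KF\,k^{-2}\,\Es C^{a+2}.
\]
\end{lemma}

\begin{proof}
Write $\rho_{s,t}=\rho(I^k,I^s,J^k,J^t)$. By bilinearity, $\Var(\Delta_d)=\Es\Gamma$, where
\begin{equation}\label{eq:gamma}
\Gamma=\Cov[W_d(I),W_d(J)]=\rho_{d,d}-\rho_{d-1,d}-\rho_{d,d-1}+\rho_{d-1,d-1}.
\end{equation}
All four patterns have $|r|\le C$, so \eqref{eq:bound} gives
\begin{equation}\label{eq:crude}
|\Gamma|\le4KF\,C^a .
\end{equation}

Let $A$ be the event that $i_d$ or $i_{k+d}$ occurs in $J$, and let $A'$ be the event that $j_d$ or $j_{k+d}$ occurs in $I$. Passing from $(I^k,I^{d-1})$ to $(I^k,I^d)$ moves $i_d$ from $T_1$ to $T_0$, deletes $i_{k+d}$ from $T_2$, and changes nothing else. If $A$ fails, neither index lies in a cell of $(J^k,J^t)$, so the pattern is unchanged. Assumption~\ref{a3} then gives $\rho_{d,t}=\rho_{d-1,t}$ for each $t$, and $\Gamma=0$. In the same way, $\Gamma=0$ if $A'$ fails.

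Now condition on the underlying sets of $I$ and $J$. This fixes $C$ and leaves the two orderings independent and uniform. The event $A$ depends only on the first ordering and $A'$ only on the second. A given position holds a common index with probability $C/(2k)$, so each event has conditional probability at most $C/k$. Therefore
\[
\Var(\Delta_d)\le4KF\,\Es\bigl[C^a\ind_A\ind_{A'}\bigr]\le4KF\,\Es\bigl[C^a(C/k)^2\bigr].\qedhere
\]
\end{proof}

The second lemma is a standard hypergeometric estimate; similar bounds are used by \citet{diciccio} and \citet{xzs}.

\begin{lemma}[Overlap moments]\label{lem:tail}
Let $\lambda\le1$ and let $N$ be $C$ or $D$. For fixed $b\ge1$ and a fixed integer $\ell\ge1$,
\[
\Es\bigl[N^b\,\ind\{N\ge\ell\}\bigr]=O(\lambda^\ell).
\]
In particular, $\Es N^b=O(\lambda)$.
\end{lemma}

\begin{proof}
The variable $N$ is the overlap of two independent uniform $m$-subsets of $[n]$, with $m\le2k$. A union bound over the $j$-subsets of the first gives
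\[
\Ps(N=j)\le\binom mj\Bigl(\frac mn\Bigr)^j\le\frac{(4\lambda)^j}{j!}.
\]
The expectation is thus at most $\lambda^\ell\sum_{j\ge1}j^b4^j/j!$, and this series converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}}

Since $k=o(\sqrt n)$, we have $\lambda\to0$. The difference $\xi_D^2-D\xi_1^2$ vanishes when $D\le1$, and is $O(D^{a_1}\xi_1^2)$ by Assumption~\ref{a2}. By \eqref{eq:overlap} and Lemma~\ref{lem:tail} with $\ell=2$,
\[
\Var(U_n)-\lambda\xi_1^2=\Es\bigl[\xi_D^2-D\xi_1^2\bigr]=O(\lambda^2\xi_1^2).
\]
This proves \eqref{eq:varU}.

Lemmas~\ref{lem:swap} and~\ref{lem:tail} give $\Var(\Delta_d)=O(F\lambda/k^2)=O(F/n)$, uniformly in $d$. By Proposition~\ref{prop:swap} and the triangle inequality,
\begin{equation}\label{eq:triangle}
\sd(\vu)\le\sum_{d=1}^k\Ps(D\ge d)\,\sd(\Delta_d)\le\lambda\max_d\sd(\Delta_d).
\end{equation}
Hence $\Var(\vu)=O(\lambda^2F/n)$, which is \eqref{eq:varV}.

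Finally, $(\E\vu)^2=(1+o(1))\lambda^2\xi_1^4$ and $F=O(\xi_1^4)$, so the relative variance is $O(1/n)$. Chebyshev's inequality gives the convergence in probability. \qed

\section{Relaxation of Assumption~\ref{a3}}\label{app:relax}

In general, $\rho$ is determined by $r$ together with $d_1=|S_1\cap S_2|$ and $d_2=|S_3\cap S_4|$. Write it as $\rho(r,d_1,d_2)$. Put $r_{0*}=\sum_qr_{0q}$, $r_{*0}=\sum_pr_{p0}$ and $\tilde\rho(r)=\rho(r,r_{0*},r_{*0})$. The relaxed assumption of \citet{xzs} has two parts, of which we need only the first.

\begin{assump}\label{a6}
There are constants $B(r)$ such that, for each fixed feasible $(r,d_1,d_2)$,
\[
\rho(r,d_1,d_2)=\Bigl[1+B(r)\,\frac{d_1-r_{0*}+d_2-r_{*0}}{k}+O(k^{-2})\Bigr]\tilde\rho(r).
\]
\end{assump}

The monotonicity in Assumption~\ref{a4}, applied with $r=r'$, already implies Assumption~\ref{a3}. We therefore drop it too, and keep only \eqref{eq:bound}.

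\begin{proposition}
Suppose that $k=o(\sqrt n)$ and that Assumption~\ref{a2} and \eqref{eq:bound} hold. Then \eqref{eq:varU} holds and $\Var(\vu)/(\E\vu)^2=O(k^2/n)$. If Assumptions~\ref{a1} and~\ref{a6} also hold, then so does \eqref{eq:varV}, and this ratio is $O(1/n)$.
\end{proposition}

\begin{proof}
Assumption~\ref{a3} was not used for \eqref{eq:varU}, \eqref{eq:crude} or \eqref{eq:triangle}. By \eqref{eq:crude} and Lemma~\ref{lem:tail}, $\Var(\Delta_d)=O(\lambda F)$ uniformly in $d$. The first claim now follows from \eqref{eq:triangle}.

For the second, fix an integer $L\ge1/(2\epsilon)$, so that $\lambda^L=O(1/n)$. Suppose that $d\le L$ and $C\le L$. Only finitely many triples $(r,d_1,d_2)$ can then occur in \eqref{eq:gamma}, so Assumption~\ref{a6} applies uniformly, with $|\tilde\rho(r)|\le KFC^a$. If exactly one of $A,A'$ fails, $\Gamma$ consists of two differences, each taken at a fixed pattern, so $\Gamma=O(FC^a/k)$. If both fail, all four patterns agree and the terms affine in $(d_1,d_2)$ cancel, so $\Gamma=O(FC^a/k^2)$. Together with \eqref{eq:crude}, this gives
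\[
|\Gamma|=O(FC^a)\,(\ind_A+1/k)(\ind_{A'}+1/k).
\]
Given the underlying sets of $I$ and $J$, the product of the last two factors has mean at most $(C+1)^2/k^2$. Using \eqref{eq:crude} when $C>L$, and then Lemma~\ref{lem:tail}, we obtain for $d\le L$
\[
\Var(\Delta_d)=O(F)\Bigl(k^{-2}\,\Es C^{a+2}+\Es\bigl[C^a\ind\{C>L\}\bigr]\Bigr)=O(F/n).
\]
The terms of \eqref{eq:triangle} with $d>L$ have $\sd(\Delta_d)=O(\sqrt F)$, and their total weight is at most $\Es[D\ind\{D>L\}]=O(\lambda^{L+1})=O(\lambda/n)$. Hence $\sd(\vu)=O(\lambda\sqrt{F/n})$.
\end{proof}

\section{Discussion of Assumptions}

\subsection{Discussion of Assumption~\ref{a3}}\label{app:additive}

\citet{xzs} illustrate Assumption~\ref{a3} with the sample-mean kernel. Up to a transformation of the observations, there is no other example.

\begin{proposition}
Let $n\ge2k+2$. Under Assumption~\ref{a3} there is a function $g$ such that $h(S)=\theta+\sum_{i\in S}g(X_i)$ almost surely. Moreover, $\vu=\lambda s_g^2$, where $s_g^2$ is the unbiased sample variance of $g(X_1),\dots,g(X_n)$.
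\end{proposition}

\begin{proof}
Additivity is trivial for $k=1$. For $k\ge2$, take disjoint blocks $Y,Y'$ of $k-1$ observations and four further observations $Z_1,\dots,Z_4$. Put
\[
W=h(Y,Z_1)[h(Y',Z_1)-h(Y',Z_2)],\qquad W'=h(Y,Z_3)[h(Y',Z_3)-h(Y',Z_4)].
\]
The four terms of $\Cov(W,W')$ all have $r_{11}=r_{22}=k-1$ and no other nonzero entry, so they cancel. Since $W$ and $W'$ are i.i.d.\ given $(Y,Y')$,
\[
0=\Cov(W,W')=\Var[\E(W\mid Y,Y')]=\Var\langle u_Y,u_{Y'}\rangle .
\]
Here $u_y(z)=h(y,z)-\E h(y,Z_1)$, and the inner product is that of $L^2$ under the law of $Z_1$.

As $h$ is square integrable, $u_Y$ is a random element of a separable closed subspace of $L^2$; let $\mu$ be its law. The inner product equals a constant $\beta$ almost everywhere for $\mu\otimes\mu$. By continuity, $\langle u,v\rangle=\beta$ for all $u,v$ in the support of $\mu$, and so $\|u-v\|^2=\beta-2\beta+\beta=0$. The support is thus a single mean-zero function $g$. It follows that $h(x_1,\dots,x_k)-\sum_ig(x_i)$ is almost surely unchanged when $x_k$ is integrated out. By symmetry the same holds for every coordinate, so this function equals its mean $\theta$.

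Now $W_d(I)=h(I^k)[g(X_{i_d})-g(X_{i_{k+d}})]$. Exchanging $i_d$ and $i_{k+d}$ shows that every summand of $h(I^k)$ other than $g(X_{i_d})$ contributes zero to $\Es W_d(I)$. Hence $\Delta_d=s_g^2$ for all $d$, and Proposition~\ref{prop:swap} gives $\vu=\lambda s_g^2$.
\end{proof}

\subsection{Discussion of Assumptions~\ref{a4} and~\ref{a5}}\label{app:largec}

Suppose that the conditions involving $F_c$ are imposed only for $c\le k$, where the formula for $F_c$ is defined. We check that, for $n\ge3k$ and under Assumption~\ref{a2}, the bound \eqref{eq:bound} still holds with $F=\xi_1^4$ and $a=\max(a_2,2a_1)$. Theorem~\ref{thm:main} then applies with this $F$.

Only the case $|r|>k$ needs an argument. For pairwise disjoint $S,S',S''$, the quadruple $(S,S',S,S'')$ has $|r|=k$ and $\rho=\theta^2\xi_k^2$. Thus $|\theta|\xi_k\le\sqrt{F_k}=\sd(h^2)$. For $\bar h=h-\theta$, we get
\[
\sd(\bar h^2)\le\sd(h^2)+2|\theta|\xi_k\le3\sqrt{F_k},\qquad\text{so}\qquad \E\bar h^4\le9F_k+\xi_k^4 .
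\]
For any $S_1,S_2$, substituting $h=\bar h+\theta$ and using the Cauchy--Schwarz inequality gives
\[
\sd[h(S_1)h(S_2)]\le(\E\bar h^4)^{1/2}+2|\theta|\xi_k .
\]
Every quadruple therefore satisfies $|\rho|=O(F_k+\xi_k^4)=O(k^a\xi_1^4)$, which is $O(|r|^a\xi_1^4)$ when $|r|>k$.

\end{document}
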